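# ERROR BOUNDS WHEN DESCENT STEPS CREATE NEW VIOLATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ inequalities given by lower semicontinuous functions with nonempty common domain in a complete metric space. Suppose that each infeasible point of this domain admits arbitrarily short steps which, to first order, increase no existing violation, reduce the sum of these violations at rate $\gamma>0$, and create new violations at total rate at most $\Lambda$. We prove that, however large $\Lambda$ is, the system is solvable and has the error bound $\tau_n=\gamma^{-1}\sum_{j<n}(\Lambda/\gamma)^j$. On $\mathbb R^m$ this improves to $\tau_{\min\{m,n\}}$ for semialgebraic or analytic functions, and also for $C^1$ functions if $\Lambda$ bounds the total rate of increase of all satisfied constraints. These constants are optimal. For Lipschitz functions, $\tau_n$ is already optimal in the plane.

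**Key words.** error bound, descent property, Ekeland's variational principle, slope

**AMS subject classifications.** 49J52, 58E30, 90C31

## 1. Introduction.

Let $\varphi$ be a lower semicontinuous (lsc) function, bounded from below, on a complete metric space $(M,d)$. Given $\rho>0$ and a point $x_0$ where $\varphi$ is finite, Ekeland's principle [8] provides $z\in M$ with
$$\varphi(z)+\rho d(x_0,z)\le\varphi(x_0),\qquad \varphi(z)<\varphi(x)+\rho d(x,z)\quad\forall x\ne z. \tag{1.1}$$
It is the usual means of passing from descent conditions to error bounds for a system
$$f_i(x)\le0,\qquad i=1,\dots,n, \tag{1.2}$$
of lsc inequalities. With $S$ denoting the solution set, (1.2) has the *error bound* $\tau$ if
$$d(x,S)\le\tau\sum_{i=1}^nf_i(x)_+\qquad\forall x\in M.$$
The subject goes back to Hoffman [11]; for nonconvex functions see [1, 5, 9, 13, 14, 15].

Put $I_>(u):=\{i:f_i(u)>0\}$. As an application of their set-valued Ekeland principle, Liu and Ng [12, Theorem 4.1] obtained the error bound $1/\gamma$ on a Banach space when every $u\notin S$ has the *$\gamma$-descent property*. This means that some $\hat u\ne u$ satisfies
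$$I_>(\hat u)\subset I_>(u), \tag{1.3}$$
$$f_i(\hat u)\le f_i(u)\quad\forall i\in I_>(u),\qquad \sum_{i\in I_>(u)}\big(f_i(u)-f_i(\hat u)_+\big)\ge\gamma d(u,\hat u). \tag{1.4}$$
To secure (1.3), their derivative test [12, Example 4.1] asks for a direction that also decreases every $f_i$ with $f_i(u)=0$.

We ask whether (1.3) is needed. Without it, a step may create more violation than it removes, and the new violations may be traded back for the old ones. We show that an error bound nevertheless holds if the steps can be taken arbitrarily short and new violations appear at a total rate bounded by some $\Lambda\ge0$ (Definition 2.1). Let
$$\tau_0:=0,\qquad \tau_k:=\frac{1+\Lambda\tau_{k-1}}{\gamma}=\frac1\gamma\Big(1+\frac\Lambda\gamma+\dots+\Big(\frac\Lambda\gamma\Big)^{k-1}\Big). \tag{1.5}$$
The least error bound valid for all such systems is as follows.

| Space | Functions | Least constant |
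|---|---|---|
| any Banach space of dimension $\ge2$ | lsc, or Lipschitz | $\tau_n$ |
| $\mathbb R$ | lsc | $1/\gamma$ |
| $\mathbb R^m$, any norm | affine, semialgebraic or analytic | $\tau_{\min\{m,n\}}$ |
| $\mathbb R^m$, any norm | $C^1$, with $\Lambda$ bounding the total rate of increase of all satisfied constraints | $\tau_{\min\{m,n\}}$ |

The upper bounds are proved in Section 4 from a slope estimate obtained in Section 3. The matching examples are in Section 5.

## 2. Notations and Preliminary Results.

Throughout, $(M,d)$ is a complete metric space, $X$ is a real Banach space, $B(x,r)$ is a closed ball, and $\gamma>0$, $\Lambda\ge0$ are fixed. The functions $f_i:M\to(-\infty,+\infty]$ are lsc, and we assume that $D:=\bigcap_i\operatorname{dom}f_i\neq\emptyset$. Let
$$S_i:=\{x:f_i(x)\le0\},\qquad F(x):=(f_1(x)_+,\dots,f_n(x)_+)\quad(x\in D).$$
Residual vectors are compared coordinatewise and measured in the $l_1$-norm. We write $y=y_+-y_-$ for the decomposition into positive and negative parts.

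At a point $u$ where $\varphi$ is finite, the *slope* of $\varphi$ is
$$|\nabla\varphi|(u):=\limsup_{x\to u,\ x\neq u}\frac{(\varphi(u)-\varphi(x))_+}{d(u,x)}$$
(zero if $u$ is isolated). The point $z$ in (1.1) satisfies $|\nabla\varphi|(z)\le\rho$.

**DEFINITION 2.1.** *A point $u\in D\setminus S$ has the $(\gamma,\Lambda)$-descent property if there are $u_\nu\in D\setminus\{u\}$ such that $t_\nu:=d(u,u_\nu)\to0$ and*
$$f_i(u_\nu)\le f_i(u)+o(t_\nu)\qquad\forall i\in I_>(u), \tag{2.1}$$
$$\sum_{i\in I_>(u)}\big(f_i(u)-f_i(u_\nu)_+\big)\ge\gamma t_\nu-o(t_\nu), \tag{2.2}$$
$$\sum_{i\notin I_>(u)}f_i(u_\nu)_+\le\Lambda t_\nu+o(t_\nu). \tag{2.3}$$
*We call (1.2) a $(\gamma,\Lambda)$-system if every point of $D\setminus S$ has this property.*

**EXAMPLE 2.1.** Let $M=X$, $u\in D\setminus S$ and $\|v\|=1$. Suppose that the upper Dini derivatives $d_i:=\limsup_{t\downarrow0}(f_i(u+tv)-f_i(u))/t$ are finite and that
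$$d_i\le0\quad\forall i\in I_>(u),\qquad\sum_{i\in I_>(u)}d_i\le-\gamma,\qquad\sum_{i:\,f_i(u)=0}(d_i)_+\le\Lambda. \tag{2.4}$$
Then (2.1)–(2.3) hold with $u_\nu=u+t_\nu v$, $t_\nu\downarrow0$. If each $f_i$ is $L_i$-Lipschitz, the last condition in (2.4) is automatic with $\Lambda=\sum_iL_i$. Thus, for Lipschitz systems, only the violated inequalities have to be examined.

**EXAMPLE 2.2.** Neither the shortness of the steps nor (2.1) can be omitted from the results below.

(a) On $M=\{0,1\}\subset\mathbb R$ let $f_1(x)=1-x$ and $f_2(x)=x$. The step from either point to the other satisfies (1.4) with $\gamma=1$ and creates a violation of size $1$. Yet $S=\emptyset$.

(b) On $\mathbb R$ let $f_1(x)=1+x$ and $f_2(x)=1-2x$. Move to the right if $u<1/2$, and to the left otherwise. Then (2.2) and (2.3) hold everywhere with $\gamma=1$ and $\Lambda=2$. Again $S=\emptyset$.

The following sets record how many times in succession new violations can appear near a point:
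$$E_0:=M,\qquad E_{k+1}:=\bigcup_{i=1}^n\big(S_i\cap\operatorname{cl}(E_k\setminus S_i)\big). \tag{2.5}$$

We call a system on $\mathbb R^m$ *tame* if there is an o-minimal structure on the real field in which $S_i\cap Q$ is definable for every $i$ and every bounded open box $Q$. Systems of semialgebraic or real analytic functions on $\mathbb R^m$ are tame (see [7]). We use three facts from [6]:

- Definability is preserved by Boolean operations and by closure.
- A definable set of dimension $0$ is finite.
- $\dim(\operatorname{cl}A\setminus A)<\dim A$ for every nonempty definable set $A$ [6, Chapter 4, Theorem 1.8].

**LEMMA 2.2.**

(i) *If $u\in E_k$, then $|I_>(u)|\le n-k$.*

(ii) *For a tame system on $\mathbb R^m$, the set $E_m$ is countable.*

(iii) *For an affine system on $\mathbb R^m$ and $u\in E_k$, the gradients of the functions vanishing at $u$ have rank at least $k$.*

*Proof.* We argue by induction along (2.5). If $u\in E_{k+1}$, there is an index $i$ with $f_i(u)\le0$ such that $f_i(x)>0$ for some points $x\in E_k$ arbitrarily close to $u$.

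(i) By lower semicontinuity, $I_>(x)\supset I_>(u)\cup\{i\}$ when such an $x$ is close enough to $u$. Hence $|I_>(u)|\le|I_>(x)|-1$.

(ii) Fix $Q$ and let $A_i:=(E_k\setminus S_i)\cap Q$. Then
$$E_{k+1}\cap Q=\bigcup_i(Q\cap S_i\cap\operatorname{cl}A_i)\subset\bigcup_i(\operatorname{cl}A_i\setminus A_i).$$
So, for $k\le m$, the set $E_k\cap Q$ is definable and has dimension at most $m-k$. In particular $E_m\cap Q$ is finite.

(iii) Here $f_i(u)=0$ by continuity. If $x$ is close enough to $u$, each $f_j$ that vanishes at $x$ also vanishes at $u$, so its gradient annihilates $x-u$. The gradient of $f_i$ does not. Hence the rank at $u$ exceeds the rank at $x$. □

## 3. Slopes Generated by the Residual Vector.

For $K\ge1$ and $y\in\mathbb R^n$ let
$$p_K(y):=K\|y_+\|_1-\|y_-\|_1=\sum_{i=1}^n\max\{Ky_i,y_i\}.$$
This function is sublinear and nondecreasing in each coordinate. For $u\in D$, the function $p_K(F(\cdot)-F(u))$, extended by $+\infty$ outside $D$, is lsc and bounded below.

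**DEFINITION 3.1.** *The Pareto slope of the system at $u\in D$ is $s(u):=\inf_{K\ge1}s_K(u)$, where*
$$s_K(u):=\limsup_{x\to u,\ x\in D\setminus\{u\}}\frac{-p_K(F(x)-F(u))}{d(u,x)}$$
*($-\infty$ if $u$ is isolated in $D$).*

Thus $s(u)$ measures how fast the residual can be reduced when every increase of a coordinate is charged an arbitrarily high price. The next lemma estimates the cost of taking a descent step and then repairing the violations that it creates.

**LEMMA 3.2.** *Let $u\in D\setminus S$ have the $(\gamma,\Lambda)$-descent property, and let $\tau>0$. Suppose that $s(x)\ge1/\tau$ for all $x\in D$ near $u$ with $I_>(x)\not\subset I_>(u)$. Then*
$$s(u)\ge\frac1{\max\{\tau,(1+\Lambda\tau)/\gamma\}}.$$

*Proof.* Fix $K\ge1$, $\alpha>\tau$ and $\beta>\max\{\alpha,(1+\Lambda\alpha)/\gamma\}$. It suffices to show that $s_K(u)\ge1/\beta$. Write $I:=I_>(u)$ and
$$P(x):=\sum_{i\in I}\max\big\{K(f_i(x)_+-f_i(u)),\ f_i(x)_+-f_i(u)\big\},\qquad R(x):=\sum_{i\notin I}f_i(x)_+ .$$
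Then $p_K(F(x)-F(u))=P(x)+KR(x)$.

Take $\delta\in(0,1)$ so small that the hypothesis on $s$ holds in $B(u,\delta)$, and put
$$\psi:=\beta P+\alpha R+(\beta KR-\delta^2)_+ .$$
This function is lsc, bounded below and finite exactly on $D$, and $\psi(u)=0$. Apply (1.1) on $B(u,\delta)$ with $x_0=u$ and $\rho=1$. We obtain $z\in D\cap B(u,\delta)$ such that
$$\psi(z)\le-d(u,z),\qquad\psi(x)-\psi(z)\ge-d(x,z)\quad\forall x\in B(u,\delta). \tag{3.1}$$

By (2.1) and (2.2), $P(u_\nu)\le-\gamma t_\nu+o(t_\nu)$. By (2.3), the last term of $\psi(u_\nu)$ vanishes for large $\nu$, and
$$\psi(u_\nu)\le-(\beta\gamma-\alpha\Lambda)t_\nu+o(t_\nu).$$
Since $\beta\gamma-\alpha\Lambda>1$, (3.1) forces $z\ne u$. We claim that
$$\beta\,p_K(F(z)-F(u))\le-(1-\delta)\,d(u,z). \tag{3.2}$$

**Case 1: $d(u,z)=\delta$.** The left side of (3.2) equals $\beta P(z)+\beta KR(z)$, which is at most $\psi(z)+\delta^2\le-\delta+\delta^2$.

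**Case 2: $d(u,z)<\delta$.** Let $x\in D$ and $y:=F(x)-F(z)$. Subadditivity gives
$$\psi(x)-\psi(z)\le\beta\sum_{i\in I}\max\{Ky_i,y_i\}+\sum_{i\notin I}\big(\alpha y_i+\beta K(y_i)_+\big)\le\alpha\,p_{K'}(y),$$
where $K':=1+\beta K/\alpha$. The second inequality holds term by term because $\beta\ge\alpha$. By (3.1), $s_{K'}(z)\le1/\alpha<1/\tau$. The hypothesis then implies $I_>(z)\subset I$, that is, $R(z)=0$. So the left side of (3.2) equals $\psi(z)$, and (3.2) follows from (3.1).

Letting $\delta\downarrow0$ in (3.2), we get $s_K(u)\ge1/\beta$. □

**THEOREM 3.3.** *Let $U\subset M$ be open, and suppose that every point of $(U\cap D)\setminus S$ has the $(\gamma,\Lambda)$-descent property. Then, for each such point $u$ and each $k\ge1$,*
$$u\notin E_k\ \Longrightarrow\ s(u)\ge1/\tau_k. \tag{3.3}$$
*In particular,*
$$s(u)\ge1/\tau_{n-|I_>(u)|+1}\ge1/\tau_n. \tag{3.4}$$

*Proof.* Let $u\notin E_k$. For each $i\notin I_>(u)$ we have $u\in S_i$, and so $u\notin\operatorname{cl}(E_{k-1}\setminus S_i)$. Hence every $x$ near $u$ with $I_>(x)\not\subset I_>(u)$ lies in $U\setminus(S\cup E_{k-1})$.

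If $k=1$, there is no such $x$. Lemma 3.2 then applies with every $\tau>0$ and gives $s(u)\ge\gamma$. If $k\ge2$, then by induction it applies with $\tau=\tau_{k-1}$, and (1.5) gives (3.3). Finally, (3.4) follows from Lemma 2.2(i). □

**REMARK 3.1.**

(a) The functions $p_K$ describe relations of the type introduced in [12, Definition 3.1]. Let
$$H:=\{h\in\mathbb R^n_+:\|h\|_1=1\},\qquad C_K:=\{y:p_K(-y)\le0\}.$$
For $\rho>0$, the inequality $p_K(F(x')-F(x))\le-\rho d(x,x')$ is equivalent to $F(x)\in F(x')+\rho d(x,x')H+C_K$. Here $H$ is the perturbation set used for error bounds in [12], while the cone $\mathbb R^n_+$ has been dilated in the manner of Henig [10]. Other slopes of vector-valued functions are studied by Bednarczuk and Kruger [3].

(b) The slope and derivative criteria of [1, 5, 9, 13] concern a scalar residual, which has to decrease at a uniform rate. The steps in Definition 2.1 need not decrease $\max_if_i$, and they may increase $\sum_i(f_i)_+$ if $\Lambda>\gamma$. Applied to these steps and to the sum, the slope criterion gives the constant $1/(\gamma-\Lambda)$ when $\Lambda<\gamma$, and nothing otherwise. Theorem 3.3 produces different steps, along which the sum decreases for every $\Lambda$.

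## 4. Error Bounds of Systems.

Let $f_{[1]}(x)\ge\dots\ge f_{[n]}(x)$ be the numbers $f_i(x)$ arranged in nonincreasing order. The exceptional set in the next proposition is what allows us to reach $\tau_m$, rather than $\tau_{m+1}$, on $\mathbb R^m$.

**PROPOSITION 4.1.** *Let (1.2) be a $(\gamma,\Lambda)$-system and let $k\ge1$. Suppose that the set $N:=\{u\in D\setminus S:s(u)<1/\tau_k\}$ is countable. Then $S\ne\emptyset$ and*
$$d(x,S)\le\sum_{j=1}^n\tau_{\min\{k,\,n-j+1\}}\,f_{[j]}(x)_+\qquad\forall x\in M. \tag{4.1}$$

*Proof.* Let $w_j:=\tau_{\min\{k,n-j+1\}}$, so that $w_1\ge\dots\ge w_n>0$. For $y\in\mathbb R^n_+$ put $\Phi(y):=\max_\pi\sum_jw_jy_{\pi(j)}$, where $\pi$ runs over all permutations. The maximum is attained by sorting $y$. Thus the right side of (4.1) is $\varphi:=\Phi\circ F$, extended by $+\infty$ outside $D$, and $\varphi$ is lsc.

Let $y,y'\in\mathbb R^n_+$, where $y$ has exactly $j\ge1$ nonzero coordinates, and let $y''$ be their coordinatewise minimum. Then
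$$\Phi(y')\le\Phi(y'')+w_1\|(y'-y)_+\|_1.$$
Some permutation that sorts $y''$ lists the support of $y$ first. Using it in the definition of $\Phi(y)$, we get
$$\Phi(y)\ge\Phi(y'')+w_j\|(y'-y)_-\|_1.$$
Therefore $\Phi(y')-\Phi(y)\le w_jp_K(y'-y)$ with $K=w_1/w_j$. Consequently
$$|\nabla\varphi|(u)\ge w_{|I_>(u)|}\,s(u)\qquad\forall u\in D\setminus S.$$
By (3.4), this slope is always positive, and it is at least $1$ if $u\notin N$.

Fix $\varepsilon>0$. For $l\geq1$ choose an open set $O_l\supset\varphi(N)$ of Lebesgue measure at most $\varepsilon2^{-l}$, and let
$$g(t):=t+\sum_{l\ge1}\operatorname{meas}(O_l\cap[0,t])\quad(t\ge0),\qquad g(+\infty):=+\infty.$$
Then $g$ is continuous, and $g(t)-t$ is nondecreasing with values in $[0,\varepsilon]$. Moreover, $g$ has left derivative $+\infty$ at each point of $\varphi(N)\subset(0,+\infty)$. So the lsc function $g\circ\varphi$ has slope at least $1$ on $D\setminus(S\cup N)$. On $N$ its slope is infinite, because that of $\varphi$ is positive.

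Now let $x\in D$ and $\rho\in(0,1)$. Applying (1.1) to $g\circ\varphi$, we find $z\in D$ with
$$\rho d(x,z)\le\varphi(x)+\varepsilon,\qquad|\nabla(g\circ\varphi)|(z)\le\rho.$$
The second inequality forces $z\in S$. Let $\rho\uparrow1$ and $\varepsilon\downarrow0$. □

**THEOREM 4.2.** *Every $(\gamma,\Lambda)$-system on a complete metric space is solvable, and*
$$d(x,S)\le\sum_{j=1}^n\tau_{n-j+1}\,f_{[j]}(x)_+\le\tau_n\sum_{i=1}^nf_i(x)_+\qquad\forall x\in M. \tag{4.2}$$
*If $M=\mathbb R^m$, with any norm, and the system is tame, then (4.1) holds with $k=m$. In particular, the system then has the error bound $\tau_{\min\{m,n\}}$.*

*Proof.* By (3.4), Proposition 4.1 applies with $k=n$ and $N=\emptyset$. In the tame case take $k=m$. Then $N\subset E_m$ by (3.3), and $E_m$ is countable by Lemma 2.2(ii). □

For $\Lambda=0$, Theorem 4.2 and Example 2.1 recover the derivative test of [12] with the same constant $1/\gamma$. The long steps allowed in [12, Theorem 4.1] cannot be allowed here, by Example 2.2(a).

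Every closed subset of $\mathbb R^m$ is the set $S_i$ of some $C^1$ function, so Lemma 2.2(ii) is not available for smooth systems. We pass instead to the linearization. The difficulty is that an inequality can be violated by the nonlinear system while it holds in the linearized one. The next lemma deals with this.

**LEMMA 4.3.** *Let $f_j$ $(j\in Z)$ be finitely many $C^1$ functions on $\mathbb R^m$. Suppose that $x_\nu\to u$, $0<\delta_\nu\to0$, and $f_j(x_\nu)_+=o(\delta_\nu)$ for all $j\in Z$. Then, along a subsequence, there are points $x'_\nu=x_\nu+o(\delta_\nu)$, a possibly empty set $V\subset Z$ and numbers $\lambda_j>0$ $(j\in V)$ such that*
$$\{j\in Z:f_j(x'_\nu)>0\}=V\quad\forall\nu,\qquad\sum_{j\in V}\lambda_jf_j'(u)=0.$$

*Proof.* We use induction on $|Z|$, the case $Z=\emptyset$ being trivial. Let $\varphi:=(\sum_{j\in Z}(f_j)_+^2)^{1/2}$, and choose $0<\eta_\nu\to0$ with $\varphi(x_\nu)\le\eta_\nu^2\delta_\nu$. By (1.1) there are points $y_\nu$ with
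$$\|y_\nu-x_\nu\|\le\eta_\nu\delta_\nu,\qquad\varepsilon_\nu:=\varphi(y_\nu)=o(\delta_\nu),\qquad|\nabla\varphi|(y_\nu)\le\eta_\nu.$$
If $\varepsilon_\nu=0$ infinitely often, take $x'_\nu=y_\nu$ and $V=\emptyset$.

Otherwise we may assume that $\varepsilon_\nu>0$ and $f_j(y_\nu)_+/\varepsilon_\nu\to\lambda_j\ge0$, where $\sum_j\lambda_j^2=1$. The function $\varphi$ is differentiable at $y_\nu$, and
$$\varphi'(y_\nu)=\sum_{j\in Z}\frac{f_j(y_\nu)_+}{\varepsilon_\nu}f_j'(y_\nu)\to0.$$
Hence $\sum_{j\in V_1}\lambda_jf_j'(u)=0$, where $V_1:=\{j:\lambda_j>0\}\ne\emptyset$.

For $j\in Z\setminus V_1$ we have $f_j(y_\nu)_+=o(\varepsilon_\nu)$. The induction hypothesis, applied to $Z\setminus V_1$, $y_\nu$ and $\varepsilon_\nu$, gives points $x'_\nu=y_\nu+o(\varepsilon_\nu)$ and a set $V_2$ with its own positive multipliers. For $j\in V_1$ and large $\nu$,
$$f_j(x'_\nu)=\lambda_j\varepsilon_\nu+o(\varepsilon_\nu)>0.$$
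So $V:=V_1\cup V_2$ has the required properties. □

**THEOREM 4.4.** *Let $f_1,\dots,f_n$ be $C^1$ functions on $\mathbb R^m$, with any norm. Suppose that for each $u\notin S$ there is a unit vector $v$ such that*
$$f_i'(u)v\le0\quad\forall i\in I_>(u),\qquad\sum_{i\in I_>(u)}f_i'(u)v\le-\gamma,\qquad\sum_{i\notin I_>(u)}(f_i'(u)v)_+\le\Lambda. \tag{4.3}$$
*Then $S\neq\emptyset$ and (4.1) holds with $k=m$. In particular, the system has the error bound $\tau_{\min\{m,n\}}$.*

*Proof.* By Example 2.1, this is a $(\gamma,\Lambda)$-system. Fix $u\notin S$ and put
$$a_i:=f_i'(u),\qquad g_i(h):=f_i(u)+a_ih,\qquad Z:=\{j:f_j(u)=0\}.$$
Let $U$ be an open ball about $0$ on which no $g_i$ with $i\notin Z$ vanishes. We claim that every $h\in U$ has the $(\gamma,\Lambda)$-descent property for the affine system $(g_i)$.

The indices violated by this system at $h$ form the set
$$J:=I_>(u)\cup\{j\in Z:a_jh>0\}.$$
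Apply Lemma 4.3 to the index set $\{j\in Z:a_jh=0\}$, with $\delta_\nu=1/\nu$ and $x_\nu=u+\delta_\nu h$. For all $j\in Z$ we have $f_j(x'_\nu)=\delta_\nu a_jh+o(\delta_\nu)$. Hence $I_>(x'_\nu)=J\cup V$ for large $\nu$.

Let $v$ be a cluster point of the unit vectors given by (4.3) at the points $x'_\nu$. Then
$$a_iv\le0\quad\forall i\in J\cup V,\qquad\sum_{i\in J\cup V}a_iv\le-\gamma,\qquad\sum_{i\notin J\cup V}(a_iv)_+\le\Lambda.$$
Since $\sum_{j\in V}\lambda_ja_j=0$ with all $\lambda_j>0$, we have $a_jv=0$ for $j\in V$. The three relations therefore remain true with $J$ in place of $J\cup V$, and the claim follows from Example 2.1.

Suppose that $\{a_j:j\in Z\}$ has rank less than $m$. By Lemma 2.2(iii) and Theorem 3.3, the Pareto slope of $(g_i)$ at $0$ is at least $1/\tau_m$. This slope equals $s(u)$, because $f_i(u+h)_+-g_i(h)_+=o(\|h\|)$ and each $p_K$ is Lipschitz.

At each remaining point $u$, some $m$ of the functions vanish and have independent derivatives. By the inverse function theorem, for each choice of $m$ indices such points form a discrete, hence countable, set. Proposition 4.1 now applies with $k=m$. □

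On the line, lower semicontinuity is enough.

**PROPOSITION 4.5.** *Every $(\gamma,\Lambda)$-system on $\mathbb R$ has the error bound $1/\gamma$.*

*Proof.* We first show:

$(*)$ If $a<x<b$, $x\in D$ and $(a,b)\cap S=\emptyset$, then some $z\in\{a,b\}\cap D$ satisfies $F(z)\le F(x)$ and $F(z)\ne F(x)$.

Fix $\rho\in(0,1/\tau_n)$ and apply (1.1) on $[a,b]$ to $p_K(F(\cdot)-F(x))$, starting from $x$. If the resulting point $z_K$ were interior, subadditivity would give $s_K(z_K)\le\rho$, contrary to (3.4). So one endpoint $z$ satisfies $p_K(F(z)-F(x))<0$ for arbitrarily large $K$. This proves $(*)$.

Let $x_0\in D\setminus S$ and $\varphi:=\|F\|_1$. The set $S$ is closed, and nonempty by Theorem 4.2, so $r:=d(x_0,S)\in(0,+\infty)$. Apply $(*)$ to small intervals about $x_0$. After a reflection if necessary, there are $b_\nu\downarrow x_0$ in $D$ with $\varphi(b_\nu)<\varphi(x_0)$.

Given $b\in(x_0,x_0+r)$, apply $(*)$ to $x_0<b_\nu<b$. The endpoint $x_0$ is excluded, so $b\in D$ and $\varphi(b)<\varphi(x_0)$. Applying $(*)$ in the same way to $x_0<b<c$, we see that $F$ is nonincreasing on $(x_0,x_0+r)$.

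At a point of this interval, (2.2) therefore forces the steps eventually to go to the right, where they create no new violation. Thus the monotone function $\varphi$ satisfies $\varphi'\le-\gamma$ almost everywhere on the interval. Hence $\gamma r\le\varphi(x_0)$. □

## 5. Optimality of the Constants.

Bidiagonal systems show that the constants for tame and smooth systems, and the constant on the line, cannot be lowered.

**THEOREM 5.1.** *Let $1\le k\le\min\{n,\dim X\}$ and $\tau<\tau_k$. There is a system of $n$ continuous affine inequalities on $X$ which satisfies (4.3) at every infeasible point and does not have the error bound $\tau$.*

*If $X=(\mathbb R^n,\|\cdot\|_1)$, then for any $r_1\ge\dots\ge r_n\ge0$ there is an affine system satisfying (4.3) at every infeasible point, with $F(0)=r$, for which the first inequality in (4.2) is an equality at $x=0$.*

*Proof.* Let $\varepsilon\in(0,1)$. Choose $x^*\in X^*$ of norm one and linearly independent unit vectors $v_1,\dots,v_k$ with $x^*(v_j)\ge1-\varepsilon$. Choose $\xi_2,\dots,\xi_k\in X^*$ with $\xi_j(v_i)=\delta_{ij}$, and define $\xi_1$ by the identity $x^*=\sum_jx^*(v_j)\xi_j$. Then also $\xi_1(v_i)=\delta_{i1}$.

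Given $r_1\ge\dots\ge r_k\ge0$, put $\xi_0:=0$ and
$$f_j:=r_j+\Lambda\xi_{j-1}-\gamma\xi_j\quad(j\le k),\qquad f_j:=0\quad(j>k).$$
For $u\notin S$ let $j:=\max I_>(u)$. Along $v_j$, the function $f_j$ decreases at rate $\gamma$, the function $f_{j+1}$ increases at rate $\Lambda$ if $j<k$, and all others are constant. So (4.3) holds.

If $x\in S$, induction on $j$ gives $\xi_j(x)\ge\gamma^{-1}\sum_{i\le j}(\Lambda/\gamma)^{j-i}r_i\ge0$. Hence
$$\|x\|\ge x^*(x)\ge(1-\varepsilon)\sum_{j=1}^k\xi_j(x)\ge(1-\varepsilon)\sum_{i=1}^k\tau_{k-i+1}r_i.$$
For the first assertion take $r=(1,0,\dots,0)$ and $\varepsilon$ small. For the second take $k=n$, the standard basis and $x^*=(1,\dots,1)$, which permit $\varepsilon=0$. □

These examples use one dimension for each inequality. For Lipschitz functions, the whole cascade fits in the plane. We attach a tooth to every dyadic point of a segment, and let each tooth carry a small copy of the preceding construction. Let $\Delta:=\{z\in\mathbb R^2:0\le z_2\le z_1\le1\}$ and $\Gamma:=[0,1]\times\{0\}$.

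**LEMMA 5.2.** *For each $k\ge1$ there are a compact set $A_k$ with $\Gamma\subset A_k\subset\Delta$, a Lipschitz map $G_k:A_k\to\mathbb R^k_+$ and a number $\sigma_k\geq 0$ with the following properties.*

(a) *$G_k(a,0)=(a/\tau_k,0,\dots,0)$ for $a\in[0,1]$, and $G_k$ vanishes only at the origin.*

(b) *For each $u\in A_k\setminus\{0\}$ there are $\sigma\in[-\sigma_k,\sigma_k]$ and $0<t_\nu\to0$ such that $u_\nu:=u+t_\nu(-1,\sigma)\in A_k$. On passing from $G_k(u)$ to $G_k(u_\nu)$, none of the positive coordinates increases, their sum decreases by $\gamma t_\nu$, and the sum of the other coordinates increases by at most $\Lambda t_\nu$.*

*Proof.* Take $A_1:=\Gamma$, $G_1(a,0):=\gamma a$ and $\sigma_1:=0$. Suppose that $A_k$, $G_k$ and $\sigma_k$ have been constructed.

**The teeth.** For a dyadic rational $p\in(0,1)$ with reduced denominator $2^j$, let $l_p:=2^{-j}$. Then $p+l_p\le1$, and $|p-p'|\ge\min\{l_p,l_{p'}\}$ whenever $p\ne p'$. Define
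$$T_p(z):=(p,0)+l_p\Big(z_1,\ \frac{z_1}2+\frac{z_2}{16}\Big),\qquad\kappa(x):=x_1-2x_2.$$
For $z\in\Delta$ and $x=T_p(z)$ we have
$$\tfrac12l_pz_1\le x_2\le l_pz_1\le l_p,\qquad|\kappa(x)-p|=\tfrac18l_pz_2\le\tfrac14x_2. \tag{5.1}$$
In particular, $T_p(\Delta)$ lies in $\Delta$ and meets $\Gamma$ only at $(p,0)$.

If also $x'\in T_{p'}(\Delta)$ with $p'\ne p$, then (5.1) gives
$$\min\{x_2,x_2'\}\le|p-p'|\le|\kappa(x)-\kappa(x')|+\tfrac14(x_2+x_2').$$
As $x_2+x_2'=2\min\{x_2,x_2'\}+|x_2-x_2'|$, it follows that
$$x_2+x_2'\le4|\kappa(x)-\kappa(x')|+2|x_2-x_2'|\le10\|x-x'\|_1. \tag{5.2}$$
A common point of $T_p(\Delta)$ and $T_{p'}(\Delta)$ would thus lie on $\Gamma$, which is impossible. So these triangles are pairwise disjoint.

Put $A_{k+1}:=\Gamma\cup\bigcup_pT_p(A_k)$. This set is compact, since each tooth $T_p(A_k)$ is compact and meets $\Gamma$, and only finitely many teeth have diameter above any given positive number. Define
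$$G_{k+1}(a,0):=(a/\tau_{k+1},0,\dots,0),\qquad G_{k+1}(T_p(z)):=\big(p/\tau_{k+1},\ l_pG_k(z)\big)\quad(z\in A_k).$$
The two formulas agree at $(p,0)$, and (a) holds.

**Lipschitz continuity.** The linear part of $T_p$ is $l_p$ times a fixed invertible map. So $G_{k+1}$ is Lipschitz on $\Gamma$ and on each tooth, with a common constant.

Let $\ell(x):=(x_1/\tau_{k+1},0,\dots,0)$. Since $G_k$ is Lipschitz and $G_k(0)=0$, the norm of $G_k(z)$ is at most a constant times $z_1$. By (5.1) there is therefore $c>0$ such that
$$\|G_{k+1}(x)-\ell(x)\|_1\le cx_2\qquad\forall x\in A_{k+1}.$$
The inequality $x_2+x_2'\le10\|x-x'\|_1$ holds for points in different teeth by (5.2), and trivially if one of the points is on $\Gamma$. In both cases,
$$\|G_{k+1}(x)-G_{k+1}(x')\|_1\le\|\ell(x-x')\|_1+10c\|x-x'\|_1.$$
Thus $G_{k+1}$ is Lipschitz.

**Property (b).** Let $u=T_p(z)$ with $z\in A_k\setminus\{0\}$. The map $T_p$ sends a step $t(-1,\sigma)$ at $z$ to the step $l_pt(-1,-\frac12+\frac\sigma{16})$ at $u$. The first coordinate of $G_{k+1}$ is unchanged, and the changes in the others are those of $G_k$ multiplied by $l_p$. So (b) is inherited.

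Now let $u=(a,0)$ with $0<a\le1$. Let $p_\nu$ be the largest multiple of $2^{-\nu}$ strictly below $a$. For large $\nu$ we have $p_\nu\in(0,1)$ and $0<a-p_\nu\le2^{-\nu}\le l_{p_\nu}$. Put
$$t_\nu:=\frac{a-p_\nu}{\gamma\tau_{k+1}},\qquad r_\nu:=\Lambda\tau_kt_\nu.$$
By (1.5), $t_\nu+r_\nu=a-p_\nu$. Hence
$$u_\nu:=T_{p_\nu}(r_\nu/l_{p_\nu},0)=u+t_\nu\big(-1,\tfrac12\Lambda\tau_k\big)\in A_{k+1},$$
and
$$G_{k+1}(u_\nu)=(a/\tau_{k+1}-\gamma t_\nu,\ \Lambda t_\nu,\ 0,\dots,0).$$
This proves (b) with $\sigma_{k+1}:=\max\{\frac12+\frac{\sigma_k}{16},\frac12\Lambda\tau_k\}$. □

**THEOREM 5.3.** *Let $\dim X\ge2$ and $\tau<\tau_n$. There is a $(\gamma,\Lambda)$-system of $n$ nonnegative Lipschitz functions on $X$ which does not have the error bound $\tau$.*

*Proof.* Let $\tau_n'$ be the number (1.5) formed with $(1+\varepsilon)\gamma$ in place of $\gamma$. Choose $\varepsilon>0$ so small that $\tau_n'>\tau$, and take $A_n$, $G_n$, $\sigma_n$ from Lemma 5.2 for the parameters $(1+\varepsilon)\gamma$ and $\Lambda$.

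Choose $e\in X$ and $x^*\in X^*$ with $\|e\|=\|x^*\|=x^*(e)=1$, and a nonzero $e'\in\ker x^*$ with $\sigma_n\|e'\|\le\varepsilon$. The linear map $J(z):=z_1e+z_2e'$ is injective, and
$$1\le\|J(-1,\sigma)\|\le1+\varepsilon\qquad\text{for }|\sigma|\le\sigma_n. \tag{5.3}$$
The coordinates of $G_n\circ J^{-1}$ are $L$-Lipschitz, for some $L$, on the compact set $A:=J(A_n)$. The formula
$$g_i(x):=\min_{a\in A}\{(G_n(J^{-1}a))_i+L\|x-a\|\}$$
extends them to nonnegative $L$-Lipschitz functions on $X$. Let
$$f_i:=g_i+(L+\gamma)\,d(\cdot,A).$$
Then $S=\{0\}$.

Every point of $A\setminus\{0\}$ has the $(\gamma,\Lambda)$-descent property by Lemma 5.2(b) and (5.3). At a point outside $A$, all the $f_i$ are positive, and each decreases at rate at least $\gamma$ along the segment to a nearest point of $A$. So we have a $(\gamma,\Lambda)$-system.

Finally, $d(e,S)=1$ and $\sum_if_i(e)=1/\tau_n'$. Since $\tau<\tau_n'$, the error bound $\tau$ fails at $e$. □

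**REMARK 5.1.**

(a) Theorem 5.3 uses steps along sequences, as Definition 2.1 permits. For the narrower condition (2.4) on upper Dini derivatives, we claim optimality of $\tau_n$ only when $\dim X\ge n$, where Theorem 5.1 applies.

(b) The last condition in (4.3) involves all satisfied inequalities, whereas the one in (2.4) involves only those that hold with equality. This difference does not explain the gap between Theorems 4.4 and 5.3, since the functions in Theorem 5.3 are nonnegative.

(c) Several auxiliary devices above are known. The function $\Phi$ is, up to normalization, an ordered weighted average in the sense of Yager [16]. Composition with a scalar function is used for error bounds by Azé and Corvellec [2], and our $g$ is the classical monotone function with infinite derivative on a null set. The first step of Lemma 4.3 adapts the penalty argument behind the enhanced Fritz John conditions (see Bertsekas and Ozdaglar [4]). We iterate it so that every violated inequality receives a positive multiplier.

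## REFERENCES

[1] D. Azé, J.-N. Corvellec, *Characterizations of error bounds for lower semicontinuous functions on metric spaces*, ESAIM Control Optim. Calc. Var., 10 (2004), pp. 409–425.

[2] D. Azé, J.-N. Corvellec, *Nonlinear error bounds via a change of function*, J. Optim. Theory Appl., 172 (2017), pp. 9–32.

[3] E. M. Bednarczuk, A. Y. Kruger, *Error bounds for vector-valued functions: necessary and sufficient conditions*, Nonlinear Anal., 75 (2012), pp. 1124–1140.

[4] D. P. Bertsekas, A. E. Ozdaglar, *Pseudonormality and a Lagrange multiplier theory for constrained optimization*, J. Optim. Theory Appl., 114 (2002), pp. 287–343.

[5] N. D. Cuong, A. Y. Kruger, *Error bounds revisited*, Optimization, 71 (2022), pp. 1021–1053; arXiv:2012.03941.

[6] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

[7] L. van den Dries, C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

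[8] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[9] Y. Han, *Global and local error bounds: characterizations via directional derivatives and tangent cones*, preprint, arXiv:2607.29004, 2026.

[10] M. I. Henig, *Proper efficiency with respect to cones*, J. Optim. Theory Appl., 36 (1982), pp. 387–407.

[11] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Research Nat. Bur. Standards, 49 (1952), pp. 263–265.

[12] C. G. Liu, K. F. Ng, *Ekeland's variational principle for set-valued functions*, SIAM J. Optim., 21 (2011), pp. 41–56.

[13] K. F. Ng, X. Y. Zheng, *Error bounds for lower semicontinuous functions in normed spaces*, SIAM J. Optim., 12 (2001), pp. 1–17.

[14] H. V. Ngai, M. Théra, *Error bounds for systems of lower semicontinuous functions in Asplund spaces*, Math. Program., Ser. B, 116 (2009), pp. 397–427.

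[15] Z. Wu, J. J. Ye, *First-order and second-order conditions for error bounds*, SIAM J. Optim., 14 (2003), pp. 621–645.

[16] R. R. Yager, *On ordered weighted averaging aggregation operators in multicriteria decisionmaking*, IEEE Trans. Systems Man Cybernet., 18 (1988), pp. 183–190.
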